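# Anticipated Impact of Fair Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness constraint changes who is selected, and selection changes the population on which the constraint is next evaluated. Most theory about this feedback assumes that the decision maker ignores it. We study an institution that plans for it.

Call a decision *predatory* if it gives up current profit and lowers people's scores, although the constraint requires neither. We determine exactly which criteria on confusion matrices never make such a decision optimal. Demographic parity is the strictest of them. Every criterion that forbids something demographic parity allows can make it profitable to damage a group. This includes equal opportunity, equalized odds, predictive parity and their approximate versions.

We then analyze lending over long horizons. Under demographic parity, threshold policies remain optimal and the limiting population has a closed form. Under equal opportunity, a patient lender makes only a bounded number of extra loans. It complies by changing the groups' creditworthiness until that is proportional to the lending it wanted to do anyway. An arbitrarily small fine has the same effect as the hard constraint. Measuring qualification before the institution acts removes the incentive.

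## 1 Introduction

Many fairness criteria compare the decisions a group receives with the qualifications it has. An institution can pass such a test by changing its decisions. If decisions affect qualifications, it can also pass by changing the qualifications.

Liu et al. (2018) showed that fairness criteria can harm the group they are meant to protect. In their model a bank lends once, scores rise with repayment and fall with default, and a constraint may push the bank to lend to people who are likely to default. This harm is a side effect, since the bank has no stake in later scores. Their analysis also identifies conditions under which equal opportunity avoids harm that demographic parity causes.

We keep their lending example and let the bank remain in business. Suppose it must equalize true positive rates every year. Each rejected applicant from the disadvantaged group who would have repaid then counts against it every year. If the bank lends to that applicant until she defaults, it takes a loss once. She becomes less likely to repay, and rejecting her counts for less from then on.

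Which criteria create this incentive? How much damage does an optimizing bank do? Can a criterion take account of qualification without rewarding its destruction? We answer these questions in a multi-epoch version of the model of Liu et al.

### 1.1 Contributions

Our institution maximizes total utility over $T$ epochs and must satisfy a criterion in each epoch. The case $T=1$ is the one-step model.

1. We characterize the criteria under which an optimal plan is never predatory. They are exactly those for which making applicants more qualified never turns compliance into violation (Theorem 3.1). Demographic parity is the strictest such criterion (Corollary 3.2).

2. Under demographic parity, the structure of the one-step problem survives at every horizon. Threshold policies are optimal, utility is concave in the selection rates, and a Gittins index limits how far down the institution lends (Theorem 3.3).

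3. We describe the long-run impact of the three standard decision rules when the extreme scores are absorbing.
   - Equal opportunity costs the institution a bounded amount in total. It forces the ratio of the groups' base rates to match the ratio of their unconstrained selection rates (Theorem 3.4).
   - When low scores form a trap, we find the limiting population without constraints and under demographic parity (Theorem 3.5).
   - In that setting, equal opportunity harms the disadvantaged group whenever that group would otherwise end with the lower true positive rate (Corollary 3.6).

4. Replacing equal opportunity by a fine, however small, does not prevent this harm (Proposition 4.1). Anchoring a criterion to initial qualifications removes the incentive to lower scores (Proposition 4.2).

### 1.2 Related work

Mouzannar et al. (2019) and Zhang et al. (2020) study the equilibria reached when a myopic institution applies a constraint repeatedly. D'Amour et al. (2020) simulate repeated lending and observe that a myopic lender under equal opportunity can over-lend. A myopic institution is never predatory in our sense.

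Williams and Kolter (2019) consider a forward-looking lender when each group is described by one parameter of a Beta distribution. They find that a family of criteria containing both demographic parity and equal opportunity equalizes the groups. Wen et al. (2021) and Deng et al. (2022) give algorithms for fair sequential decisions. Our optimization problem has the stepwise constraints of Deng et al., and our question is what its solutions do to the population.

Jabbari and Wang (2026) study multi-step lending under a constraint on mean scores. They assume that a rational lender never makes a loan that is both unprofitable and harmful. We show that under equal opportunity such loans are optimal even when compliance does not require them.

The closest ideas concern changes in qualification. Corbett-Davies and Goel (2018) observe that an action which harms a group can improve its error rates. Fu et al. (2022) show that equal opportunity can reduce a firm's investment in learning. Somerstep et al. (2024) use a policymaker's influence on the population to reconcile incompatible criteria. Valdrighi et al. (2026) note that an accuracy-based loss can improve when qualifications decline. In our setting the unconstrained institution never gains from a decline, so the incentive comes from the criterion alone. To our knowledge, neither the characterization nor the long-run results appear in earlier work.

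Our tools include monotone Markov chains (Daley, 1968) and the index of Gittins (1979). Section 5 tracks cumulative selections, as the odometer does in sandpile models (Levine and Peres, 2009). The matrix that appears there is the dual kernel of Siegmund (1976).

### 1.3 Discussion

Our results separate harm that a criterion forces from harm that it rewards. Demographic parity can still force harmful loans, and Theorem 3.5 says how far they go. What it never does is make a group more valuable to the institution when its scores are lower.

The two halves of the paper have different scope. The characterization concerns a regulator who does not know the dynamics. Its converse is therefore a worst-case statement, and it uses dynamics that vary over time. The long-run results concern stationary lending and hold for every instance satisfying their assumptions. They do not model population turnover.

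## 2 Problem Setting

Groups $\mathsf A$ and $\mathsf B$ make up fractions $g_{\mathsf A},g_{\mathsf B}>0$ of the population. Scores lie in $\mathcal X=\{0,\dots,C\}$, and group $j$ has score distribution $\pi_{j,t}$ at epoch $t$. An individual with score $x$ succeeds with probability $\rho(x)$, where $\rho$ is nondecreasing. Selecting her earns
$$u(x)=u_+\rho(x)+u_-(1-\rho(x)),\qquad u_-<0<u_+ .$$
We write $\bar u=\max_x|u(x)|$ and $g_{\min}=\min\{g_{\mathsf A},g_{\mathsf B}\}$.

At epoch $t$ the institution chooses a *policy* $\tau_{j,t}:\mathcal X\to[0,1]$ for each group. The selected mass is $a_{j,t}(x)=\tau_{j,t}(x)\pi_{j,t}(x)$, and its total $\beta_{j,t}$ is the *selection rate*. Selected individuals move by a Markov kernel $P_t$ and rejected ones by a kernel $Q_t$:
$$\pi_{j,t+1}=a_{j,t}P_t+(\pi_{j,t}-a_{j,t})Q_t .$$
The kernels are common to both groups. They are *monotone*: a higher current score gives a stochastically higher next score. We write $\pi\preceq\pi'$ for first-order stochastic dominance.

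A *plan* is a sequence of policies for $t=0,\dots,T-1$. Put $m_{j,t}=\sum_{k<t}a_{j,k}$ and $m_j=m_{j,T}$. The utility of a plan is
$$\mathcal U=\sum_j g_j\langle u,m_j\rangle .$$
We sometimes describe a plan by a rule that depends on individual histories. This is harmless: taking $\tau_{j,t}(x)$ to be the conditional probability of selection given the current score reproduces every $a_{j,t}$ and $\pi_{j,t}$.

We measure a group's well-being by its *base rate* $Z_{j,t}=\langle\rho,\pi_{j,t}\rangle$. When $\rho$ is affine, this is the mean score up to units.

**Definition 2.1 (Lending model).** In the *lending model*, rejection leaves scores unchanged, $P_t=P$ is constant in time, $\rho$ is strictly increasing, and $u(C)>0$. We write $X_0,X_1,\dots$ for the Markov chain with kernel $P$.

The credit example of Liu et al. has this form. There a score moves up by a fixed amount on repayment and down by a fixed amount on default, and is clipped to $\mathcal X$.

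### 2.1 Fairness Criteria

Selecting $a$ from $\pi$ produces the *confusion matrix*
$$M=(\mathrm{TP},\mathrm{FP},\mathrm{FN},\mathrm{TN})=\big(\langle\rho,a\rangle,\ \langle1-\rho,a\rangle,\ \langle\rho,\pi-a\rangle,\ \langle1-\rho,\pi-a\rangle\big).$$
A matrix, or a pair of matrices, is *positive* if all its entries are.

**Definition 2.2 (Criterion).** A *criterion* is a set $\mathcal R$ of pairs $(M_{\mathsf A},M_{\mathsf B})$ that contains every pair $(M,M)$ and is the closure of its positive pairs. A policy *complies* if its pair lies in $\mathcal R$. A plan is *optimal* if it maximizes $\mathcal U$ among plans that comply at every epoch.

The first condition says that identical statistics count as fair. The second settles degenerate cases such as $0/0$. By compactness, an optimal plan exists whenever a compliant one does. The three standard rules are:

- $\mathtt{MaxUtil}$, which allows all pairs;
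- $\mathtt{DemParity}$, which requires $\beta_{\mathsf A}=\beta_{\mathsf B}$;
- $\mathtt{EqOpt}$ (Hardt et al., 2016), which equalizes $\mathrm{TPR}=\mathrm{TP}/Z$, that is, requires $\mathrm{TP}_{\mathsf A}Z_{\mathsf B}=\mathrm{TP}_{\mathsf B}Z_{\mathsf A}$.

More generally, let $f$ be a continuous, possibly vector-valued statistic of positive matrices. *Parity of $f$* is the closure of the set of positive pairs with $f(M_{\mathsf A})=f(M_{\mathsf B})$.

### 2.2 Predatory Policies

**Definition 2.3 (Predation).** A compliant policy is *predatory* if some other compliant policy for the same epoch

1. earns strictly more in that epoch, and
2. gives both groups next-epoch distributions that are at least as high in the order $\preceq$, and gives one group a strictly higher one.

A criterion is *predation-free* if no optimal plan, in any instance, contains a predatory policy.

A *myopic* institution maximizes current utility at each epoch, so it is never predatory.

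## 3 Results

The proofs of the theorems in this section are in Sections 5 and 6.

### 3.1 Which Criteria Reward Harm

Call $M'$ an *upgrade* of $M$ if the two have the same selection rate, $\mathrm{TP}'\ge\mathrm{TP}$ and $\mathrm{FN}'\ge\mathrm{FN}$. An upgrade keeps every decision fixed and makes some people qualified. A criterion is *upward closed* if upgrading either matrix of a compliant pair gives a compliant pair.

**Theorem 3.1 (Characterization of predation-free criteria).** *A criterion is predation-free if and only if it is upward closed. More precisely:*

*(a) If $\mathcal R$ is upward closed, then in every instance the optimal utility from any epoch onward is nondecreasing in both score distributions. No optimal plan contains a predatory policy.*

*(b) If $\mathcal R$ is not upward closed, then for any $g_{\mathsf A},u_+,u_-$ there is an instance with fifteen scores such that, for all large $T$, optimal plans exist and each begins with a predatory policy.*

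Under (a), the institution would gain nothing from lowering scores even if it could do so for free. Few criteria have this property.

**Corollary 3.2 ($\mathtt{DemParity}$ is the strictest predation-free criterion).** *$\mathtt{DemParity}$ is predation-free, and every predation-free criterion allows every pair that $\mathtt{DemParity}$ allows. Parity of $f$ is predation-free if and only if $f$ is a function of the selection rate.*

*Proof.* Upgrades preserve selection rates, so any criterion that depends only on those rates is upward closed. Conversely, a pair with common rate $\beta$ is an upgrade of the pair $(M,M)$ with $M=(0,\beta,0,1-\beta)$. It therefore lies in every upward closed criterion. For parity of $f$, this says that $f$ agrees on any two positive matrices with the same rate. ∎

Thus equal opportunity, equalized odds, predictive parity and accuracy parity all admit predation. So do their relaxations to any additive tolerance below $1$, since each still forbids some pair with equal selection rates.

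### 3.2 $\mathtt{DemParity}$ at Every Horizon

For the rest of this section we work in the lending model. A *threshold plan* fills each group's selection rate from the highest scores down, at every epoch. Define
$$G_n(x)=\sup_{1\le\sigma\le n}\frac{\mathbb E_x\sum_{k<\sigma}u(X_k)}{\mathbb E_x\,\sigma},\qquad G(x)=\sup_nG_n(x),$$
where $\sigma$ ranges over randomized stopping times. This Gittins index is the best profit per loan obtainable from a borrower who starts at $x$.

**Theorem 3.3 (Structure of $\mathtt{DemParity}$ plans).**

*(a) Fix a group's selection rates and a nondecreasing function $\varphi$. The threshold plan maximizes $\langle\varphi,m_{j,t}\rangle$ for all $t$ simultaneously, and the maximum is concave in the rates. In particular, $\mathtt{DemParity}$ has an optimal threshold plan.*

*(b) An optimal $\mathtt{DemParity}$ plan selects a positive mass of group $\mathsf A$ at score $x$ only if*
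$$g_{\mathsf A}G_T(x)+g_{\mathsf B}u(C)\ge0 .$$
*An optimal $\mathtt{MaxUtil}$ plan selects a positive mass of either group at $x$ only if $G_T(x)\ge0$.*

Part (a) applies to $u$ and to any nondecreasing benefit of selection. It extends the optimality of thresholds and the concavity of the outcome curve in Liu et al. to all horizons. By part (b), demographic parity reaches no score that a subsidy of $(g_{\mathsf B}/g_{\mathsf A})u(C)$ per loan would leave unprofitable. This subsidy does not grow with $T$.

### 3.3 $\mathtt{EqOpt}$ and $\mathtt{DemParity}$ in the Long Run

**Assumption 1 (Absorbing extremes).** *The scores $0$ and $C$ are absorbing for $P$, all other scores are transient, and $\rho(0)=0$.*

The credit example satisfies this when $\rho(0)=0$ and $\rho(C)=1$. Call the scores $1,\dots,C-1$ *interior*. Let $h(x)$ be the probability that the chain started at $x$ reaches $C$. Then
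$$s_j=\langle h,\pi_{j,0}\rangle$$
is the share of group $j$ that can become permanent customers. We assume $0<s_{\mathsf A}<s_{\mathsf B}$, which is the sense in which $\mathsf A$ is disadvantaged.

Let $K$ be the expected number of epochs $t<T$ at which $X_t$ is interior, with $X_0\sim\pi_{j,0}$, maximized over $j$. It is at most the larger mean absorption time, so it is bounded in $T$.

**Theorem 3.4 ($\mathtt{EqOpt}$ makes base rates follow lending).** *Under Assumption 1, every optimal $\mathtt{EqOpt}$ plan has the following properties.*

*(a) Its total utility is within $3\bar uK$ of the unconstrained optimum.*

*(b) It selects a total mass $s_jT+O(K)$ from group $j$, as does every optimal $\mathtt{MaxUtil}$ plan.*

*(c) With $\Lambda=2+3\bar u/(g_{\min}u(C))$,*
$$\sum_{t<T}\big|s_{\mathsf B}Z_{\mathsf A,t}-s_{\mathsf A}Z_{\mathsf B,t}\big|\le\Lambda K .$$

The criterion is meant to bring lending into line with creditworthiness. Here long-run lending stays where it was, and creditworthiness adjusts to it.

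To see who bears the adjustment, let $L=\{x:h(x)=0\}$. The chain cannot leave $L$, and monotonicity gives $L=\{0,\dots,\ell\}$ for some $\ell$.

**Assumption 2 (Low scores form a trap).** *For $x\in L$, we have $u(x)<0$ and $(P\rho)(x)\le\rho(x)$.*

That is, loans to people who can never reach the top lose money and do not help them on average. For $D\subseteq\mathcal X$, let $\pi^D$ be the law of the chain started from $\pi$ at its first visit to $D\cup\{0,C\}$, counting time zero. Put $Z_j^*=\langle\rho,\pi_{j,0}^L\rangle$.

**Theorem 3.5 (Long-run impact of the three rules).** *Suppose Assumptions 1 and 2 hold. For each $T$, take any optimal plan.*

*(a) Under $\mathtt{MaxUtil}$, $\pi_{j,T}\to\pi_{j,0}^L$ as $T\to\infty$. Hence $Z_{j,T}\to Z_j^*$.*

*(b) Suppose $g_{\mathsf A}G(x)+g_{\mathsf B}u(C)\ne0$ for all $x\in L$. Under $\mathtt{DemParity}$, $\pi_{\mathsf A,T}\to\pi_{\mathsf A,0}^D$, where*
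$$D=\{x\in L:\ g_{\mathsf A}G(x)+g_{\mathsf B}u(C)<0\}.$$

*(c) Under $\mathtt{EqOpt}$, for $1\le t\le T$,*
$$Z_{\mathsf A,t}\le\min\Big\{Z_{\mathsf A}^*,\ \frac{s_{\mathsf A}}{s_{\mathsf B}}Z_{\mathsf B}^*\Big\}+O(1/t),$$
*where the constant does not depend on $T$.*

Following Liu et al., a rule causes *relative harm* if it leaves a group worse off than $\mathtt{MaxUtil}$ does. It causes *active harm* if it leaves the group worse off than at the start. In the $\mathtt{MaxUtil}$ limit only score $C$ is worth selecting, so group $j$ has true positive rate $\rho(C)s_j/Z_j^*$.

**Corollary 3.6 ($\mathtt{EqOpt}$ harms the group with the lower TPR).** *Under Assumptions 1 and 2, suppose $s_{\mathsf A}/Z_{\mathsf A}^*<s_{\mathsf B}/Z_{\mathsf B}^*$. For every $g_{\mathsf A}$ and all large $T$, every optimal $\mathtt{EqOpt}$ plan causes relative harm to $\mathsf A$. It causes active harm if $(s_{\mathsf A}/s_{\mathsf B})Z_{\mathsf B}^*<Z_{\mathsf A,0}$. In contrast, if $g_{\mathsf A}u(\ell)+g_{\mathsf B}u(C)<0$, then $\mathtt{DemParity}$ gives $\mathsf A$ the same limit as $\mathtt{MaxUtil}$.*

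*Proof.* The first two claims follow from parts (a) and (c) of Theorem 3.5. For the last, $G\le u(\ell)$ on $L$, so $D=L$. ∎

In the one-step model, $\mathtt{EqOpt}$ over-lends when the protected group is small enough. Here its size is irrelevant, and the limiting bound in Theorem 3.5(c) does not depend on the cost of a default.

## 4 Relaxing and Repairing the Constraint

### 4.1 Fines

In the one-step model, regularized objectives interpolate between $\mathtt{MaxUtil}$ and the hard constraint. One might hope that a small fine does correspondingly little damage. Over long horizons this fails.

**Proposition 4.1 (Any fine is enough).** *Fix $\lambda>0$. In the lending model under Assumption 1, let the institution maximize*
$$\mathcal U-\lambda\sum_{t<T}|\mathrm{TPR}_{\mathsf A,t}-\mathrm{TPR}_{\mathsf B,t}|$$
*without constraints. Every maximizer satisfies Theorem 3.4(c) with $\Lambda$ replaced by $\Lambda+3\bar u/(\lambda\rho(C))$. Under Assumption 2 it also satisfies Theorem 3.5(c).*

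The proof is in Sections 6.2 and 6.3.

### 4.2 Anchored criteria

The incentive arises because the institution controls the qualifications against which it is judged. To remove that control, divide each group into *cohorts* by initial score $b$, and allow policies to depend on the cohort. The *anchored* version of a criterion computes confusion matrices with $\rho(b)$ in place of the current success probability. At epoch $0$ it agrees with the original criterion.

In the lending model, $\rho(b)$ is the success probability a person would have if she were never selected. Anchoring is thus a relative of the counterfactual criteria of Coston et al. (2020) and Mishler and Dalmasso (2022).

**Proposition 4.2 (Anchoring removes the incentive).** *Take any instance and any criterion that can be satisfied at epoch $0$. Under its anchored version, the optimal utility from any epoch onward is nondecreasing in the score distribution of every cohort. No optimal plan is predatory when the distributions in Definition 2.3 are compared cohort by cohort.*

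The proof is in Section 6.1. The regulator needs a record of initial scores, but no model of how scores evolve.

## 5 Optimality of Threshold Plans

Selecting the highest scores now need not give the best population next epoch, because the selected may default. We therefore compare plans through their cumulative selections.

Fix one group in the lending model and drop its subscript. Define
$$N_t(z)=\sum_{x\ge z}m_t(x),\qquad S(z)=\sum_{x\ge z}\pi_0(x),\qquad W(x,z)=\sum_{y\ge z}\big(P(x,y)-P(x-1,y)\big),$$
with $P(-1,\cdot)=0$. Monotonicity gives $W\ge0$, and telescoping gives $\sum_xW(x,z)\le1$. A superscript $\beta$ denotes the threshold plan with rates $\beta=(\beta_0,\dots,\beta_{T-1})$.

**Lemma 5.1 (Comparison).**

*(a) Every plan with rates $\beta$ satisfies $N_t\le N_t^\beta$ for all $t$.*

*(b) $N_t^\beta(z)$ is concave in $\beta$ and jointly continuous in $(\beta,\pi_0)$.*

*(c) If $\beta'\le\beta$ and $\delta=\sum_t(\beta_t-\beta'_t)$, then $\langle u,m_T^{\beta'}\rangle\ge\langle u,m_T^\beta\rangle-\delta\,u(C)$.*

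*Proof.* Rejected individuals do not move, so
$$\pi_t=\pi_0-m_t+m_tP. \tag{1}$$
Summation by parts gives
$$\sum_{x\ge z}\pi_t(x)=S(z)-N_t(z)+\sum_xN_t(x)W(x,z).$$
The mass selected at scores $\ge z$ in epoch $t$ is at most the smaller of this quantity and $\beta_t$. A threshold policy attains that bound for every $z$. Hence
$$N_{t+1}(z)\le\min\Big\{N_t(z)+\beta_t,\ \ S(z)+\sum_xN_t(x)W(x,z)\Big\}, \tag{2}$$
with equality for threshold plans. The right side is continuous, nondecreasing in $N_t$, and concave in $(N_t,\beta_t)$. Induction from $N_0=0$ proves (a) and (b).

For (c), let $\delta_t=\sum_{k<t}(\beta_k-\beta_k')$. Since $\sum_xW(x,z)\le1$, induction in (2) gives $N_t^{\beta'}\ge N_t^\beta-\delta_t$. For any function $\varphi$,
$$\langle\varphi,m_t\rangle=\varphi(0)\sum_{k<t}\beta_k+\sum_{z\ge1}\big(\varphi(z)-\varphi(z-1)\big)N_t(z). \tag{3}$$
Taking $\varphi=u$, the loss is at most $\delta u(0)+\delta(u(C)-u(0))=\delta u(C)$. ∎

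*Proof of Theorem 3.3.* Part (a) follows from (3) and parts (a) and (b) of the lemma.

For (b), suppose an optimal $\mathtt{DemParity}$ plan selects mass $\varepsilon>0$ of group $\mathsf A$ at score $x$ in epoch $t$. Let $\sigma\in\{1,\dots,T\}$ be the number of times one of these individuals is selected from epoch $t$ on. Her score changes only when she is selected. Whether she is selected again depends on her scores so far and on independent randomness. So $\sigma$ is a randomized stopping time for the chain started at $x$.

Cancel all these selections, and treat the rest of $\mathsf A$ as before. The rates fall to some $\beta'\le\beta$, with total reduction $\delta=\varepsilon\,\mathbb E\sigma$. The utility from $\mathsf A$ falls by at most $\delta G_T(x)$.

Restore parity by using the threshold plan with rates $\beta'$ in group $\mathsf B$. By Lemma 5.1(a) and (c), the utility from $\mathsf B$ falls by at most $\delta u(C)$. The total change is at least $-\delta\big(g_{\mathsf A}G_T(x)+g_{\mathsf B}u(C)\big)$, and optimality says this cannot be positive.

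For $\mathtt{MaxUtil}$, make the same cancellation in either group and leave the other group alone. ∎

## 6 Proofs of the Main Theorems

### 6.1 The Characterization Theorem

*Proof of Theorem 3.1(a).* As shown in the proof of Corollary 3.2, an upward closed criterion allows all pairs with equal rates. So compliant policies always exist. Let $J_t(\pi_{\mathsf A},\pi_{\mathsf B})$ be the optimal utility from epoch $t$ on. We show by backward induction from $J_T=0$ that $J_t$ is nondecreasing.

Let $\pi_j\preceq\pi_j'$ for both groups, and let $\tau$ be the first policy of an optimal continuation from $\pi$. In each group, couple $X\sim\pi_j$ and $X'\sim\pi_j'$ so that $X\le X'$. Draw a decision $Y\in\{0,1\}$ with $\Pr(Y=1\mid X,X')=\tau_j(X)$, and define
$$\tau_j'(x')=\Pr(Y=1\mid X'=x').$$

Since $\rho(X')\ge\rho(X)$, the confusion matrix of $\tau_j'$ on $\pi_j'$ is an upgrade of that of $\tau_j$ on $\pi_j$. So $\tau'$ complies. Since $u(X')\ge u(X)$, it earns at least as much. Coupled individuals receive the same decision and both kernels are monotone, so the next distributions are again ordered. The induction hypothesis gives $J_t(\pi')\ge J_t(\pi)$.

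Now suppose a plan contains a predatory policy. The alternative in Definition 2.3 earns strictly more in that epoch and has at least the same continuation value. So the plan is not optimal. ∎

*Proof of Proposition 4.2.* Anchored confusion matrices depend only on the cohorts' selection rates. The rates that comply at epoch $0$ therefore comply at every epoch. Apply the coupling above within each cohort. It preserves each cohort's rate and hence compliance, and the rest of the argument is unchanged. ∎

For the converse, we build an instance in which one compliant decision at epoch $1$ is very valuable. That decision would become noncompliant if one group were better qualified. Loans at epoch $0$ do nothing except lose money and prevent that improvement.

*Proof of Theorem 3.1(b).*

**Step 1: reduction to one pool.** Take a pair in $\mathcal R$ with an upgrade outside $\mathcal R$. In each group, the upgrade converts some fraction of $\mathrm{FP}$ to $\mathrm{TP}$ and some fraction of $\mathrm{TN}$ to $\mathrm{FN}$. Approximate the original pair by positive pairs in $\mathcal R$, and the fractions by numbers in $[0,1)$. Since $\mathcal R$ is closed, we may assume that both pairs are positive.

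There are four *pools*, namely the selected and the rejected of each group. Raise their success rates one at a time. One of these steps leaves $\mathcal R$. The construction below is symmetric in the groups, so suppose this step occurs in $\mathsf A$.

We now have positive pairs $(M_{\mathsf A},M_{\mathsf B})\in\mathcal R$ and $(M_{\mathsf A}',M_{\mathsf B})\notin\mathcal R$. They differ only in the success rate of one *pivot* pool, which rises from $r$ to $r'$. Let $d>0$ be the $\ell_1$ distance from $(M_{\mathsf A}',M_{\mathsf B})$ to $\mathcal R$. Choose $\eta>0$ so small that $r'$ and all four original success rates lie in $(\eta,1-\eta)$, and $u_+\eta+u_-(1-\eta)<0$.

**Step 2: types.** We use six types, each with a success probability and a *designated* decision.

| Type | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Success probability | $\eta$ | $\eta$ | $r$ | $1-\eta$ | $1-\eta$ | $1-\eta$ |
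| Designated decision | reject | select | that of the pivot | reject | select | chosen below |

Let the pivot pool consist of type 3. Realize each other rejected pool as a mixture of types 1 and 4, and each other selected pool as a mixture of types 2 and 5. This defines distributions $\nu_{\mathsf A},\nu_{\mathsf B}$ on which the designated decisions produce $(M_{\mathsf A},M_{\mathsf B})$. For some $\mu>0$, each group has mass at least $\mu$ on one of types 4 and 5.

Put $\kappa=\mu/10$, $w_i=i\kappa$ for $i\le5$, and $w_6=1$. The two averages $\langle w,\nu_j\rangle$ differ by at most $5\kappa=\mu/2$. In the group with the smaller average, move mass from a type $i\in\{4,5\}$ of mass at least $\mu$ to type 6. Give type 6 the designated decision of type $i$.

This move leaves the confusion matrices unchanged. It can raise the average by any amount up to $\mu(1-5\kappa)\ge\mu/2$. So we can arrange
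$$\langle w,\nu_{\mathsf A}\rangle=\langle w,\nu_{\mathsf B}\rangle=:s .$$

**Step 3: the instance.** The scores, in increasing order, are
$$\bot,\ \ 1^\circ,\dots,6^\circ,\ \ 1,2,3,3',4,5,6,\ \ \top .$$
Set $\rho(\bot)=0$, $\rho(i^\circ)=\eta$, $\rho(3')=r'$ and $\rho(\top)=1$, and take the other values from the table. Then $\rho$ is nondecreasing. Group $j$ starts with mass $\nu_j(i)$ at $i^\circ$. Scores move as follows.

- *Epoch 0.* Score $i^\circ$ moves to $i$ under either decision, except that a rejected $3^\circ$ moves to $3'$. Score $\bot$ stays fixed, and all scores above $6^\circ$ move to $\top$.
- *Epoch 1.* Type $i$ moves to $\top$ with probability $w_i$ under its designated decision, and with probability $w_i-\kappa$ under the other. Otherwise it moves to $\bot$. Score $3'$ behaves like $3$. Scores below $1$ move to $\bot$, and $\top$ stays fixed.
- *Later epochs.* No score changes.

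The epoch-0 maps are nondecreasing. The epoch-1 kernels are monotone because $w_i\le w_{i+1}-\kappa$.

**Step 4: optimal plans.** Consider the plan that selects everyone at epoch 0, makes the designated decisions at epoch 1, and selects exactly $\top$ afterward. At epoch 1 it produces $(M_{\mathsf A},M_{\mathsf B})$. At all other epochs the groups have identical matrices. So it complies, and it earns at least
$$(T-2)u_+s-2\bar u .$$

Now take a compliant plan that selects no mass at $3^\circ$ in epoch 0. At epoch 1 the designated decisions would produce $(M_{\mathsf A}',M_{\mathsf B})$. Let $e_j$ be the mass of group $j$ that receives the other decision. These deviations move the pair by at most $2(e_{\mathsf A}+e_{\mathsf B})$ in $\ell_1$, so compliance requires $e_{\mathsf A}+e_{\mathsf B}\ge d/2$. Group $j$ then has mass $s-\kappa e_j$ at $\top$, and the plan earns at most
$$(T-2)u_+\big(s-\kappa g_{\min}d/2\big)+2\bar u .$$

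For large $T$ this is less than the first plan earns. Every optimal plan therefore selects positive mass at $3^\circ$ in epoch 0.

Compare its first policy with selecting nobody. That alternative complies, since it gives the groups identical matrices. It earns strictly more, since $u(i^\circ)<0$. It gives $\mathsf B$ the same next distribution and $\mathsf A$ a strictly higher one. Hence the first policy is predatory. ∎

### 6.2 Base Rates under $\mathtt{EqOpt}$

Under Assumption 1, every plan has two properties. First, $Ph=h$, so (1) gives
$$\langle h,\pi_{j,t}\rangle=s_j,\qquad\text{and hence}\qquad a_{j,t}(C)\le\pi_{j,t}(C)\le s_j . \tag{4}$$
Second, we may draw each individual's path $X_0,X_1,\dots$ in advance and advance her one step whenever she is selected. She takes at most $T$ steps, so
$$\sum_{0<x<C}m_j(x)\le K . \tag{5}$$

*Proof of Theorem 3.4.* Let
$$I_j=\sum_{t<T}\big(s_j-a_{j,t}(C)\big),\qquad \mathcal U_0=Tu(C)\sum_jg_js_j .$$
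Each term of $I_j$ is nonnegative by (4). By (5), every plan satisfies
$$\mathcal U\le\mathcal U_0+\bar uK-\sum_jg_j\big(u(C)I_j+|u(0)|\,m_j(0)\big). \tag{6}$$

Consider the plan that always selects everyone with a positive score. Since $\rho(0)=0$, it has $\mathrm{TP}_j=Z_j$ in both groups, so it satisfies $\mathtt{EqOpt}$. Its population at epoch $t$ has the law of $X_t$. By (4), $s_j-\Pr(X_t=C)\le\Pr(0<X_t<C)$, so this plan has $I_j\le K$. It therefore earns at least $\mathcal U_0-2\bar uK$. Together with (6), this proves (a).

It also follows that every optimal $\mathtt{EqOpt}$ or $\mathtt{MaxUtil}$ plan satisfies
$$\sum_jg_j\big(u(C)I_j+|u(0)|\,m_j(0)\big)\le3\bar uK . \tag{7}$$
Part (b) follows from (5), (7) and $m_j(C)=s_jT-I_j$.

For (c), put $\xi_{j,t}=\mathrm{TP}_{j,t}-\rho(C)s_j$. By (5),
$$\sum_t|\xi_{j,t}|\le\rho(C)(I_j+K).$$
At each epoch,
$$\rho(C)\big(s_{\mathsf B}Z_{\mathsf A}-s_{\mathsf A}Z_{\mathsf B}\big)=\xi_{\mathsf A}Z_{\mathsf B}-\xi_{\mathsf B}Z_{\mathsf A}+\big(\mathrm{TP}_{\mathsf B}Z_{\mathsf A}-\mathrm{TP}_{\mathsf A}Z_{\mathsf B}\big). \tag{8}$$
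The last term vanishes under $\mathtt{EqOpt}$. Since $Z_j\le1$, the sum in (c) is at most $I_{\mathsf A}+I_{\mathsf B}+2K$. By (7), this is at most $\Lambda K$. ∎

*Proof of Proposition 4.1, first claim.* By (4), each group always has mass on positive scores, so its true positive rate is defined. The plan that selects all positive scores pays no fine. Hence every maximizer satisfies (7) with its total fine added to the left side. In particular,
$$\sum_t|\mathrm{TPR}_{\mathsf A,t}-\mathrm{TPR}_{\mathsf B,t}|\le3\bar uK/\lambda .$$
The last term of (8) is at most $|\mathrm{TPR}_{\mathsf A}-\mathrm{TPR}_{\mathsf B}|$ in absolute value. Summing over $t$ gives the claim. ∎

### 6.3 Long-Run Limits

We now prove Theorem 3.5. Here $K$ denotes its upper bound over all horizons, and no implied constant depends on $T$.

We will use the following observation twice. Selecting at a score outside $D$ does not change $\pi^D$. So if a plan never selects group $j$ in $D$, then $\pi_{j,T}^D=\pi_{j,0}^D$, and
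$$\big\|\pi_{j,T}-\pi_{j,0}^D\big\|_1\le2\,\pi_{j,T}\big(\mathcal X\setminus(D\cup\{0,C\})\big). \tag{9}$$

Let $h_{\min}=\min_{x\notin L}h(x)$ and $\omega_{j,t}=(s_j-\pi_{j,t}(C))/h_{\min}$. By (4), the mass outside $L\cup\{C\}$ is at most $\omega_{j,t}$. This bound is nonincreasing in $t$ because $C$ is absorbing. For any plan satisfying (7), we therefore have
$$\sum_{t<T}\omega_{j,t}\le I_j/h_{\min}=O(1),\qquad\omega_{j,t}=O(1/t)\quad(1\le t\le T). \tag{10}$$

*Proof of (a).* On $L$ we have $G\le u(\ell)<0$. By Theorem 3.3(b), an optimal plan never selects in $L$. Apply (9) with $D=L$, and then (10). ∎

*Proof of (c).* Let $\psi(x)$ be the expected value of $\rho$ when the chain started at $x$ first visits $L\cup\{C\}$. Outside $L$ we have $P\psi=\psi$. On $L$ we have $P\psi=P\rho\le\rho=\psi$. So $\Psi_{j,t}=\langle\psi,\pi_{j,t}\rangle$ is nonincreasing under every plan, and it starts at $Z_j^*$.

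Since $\psi=\rho$ on $L\cup\{C\}$, we have $|Z_{j,t}-\Psi_{j,t}|\le\omega_{j,t}$. By (10), $Z_{\mathsf A,t}\le Z_{\mathsf A}^*+O(1/t)$. By (10) and Theorem 3.4(c),
$$t\,s_{\mathsf B}\Psi_{\mathsf A,t}\le\sum_{k<t}s_{\mathsf B}Z_{\mathsf A,k}+O(1)\le\sum_{k<t}s_{\mathsf A}Z_{\mathsf B,k}+O(1)\le t\,s_{\mathsf A}Z_{\mathsf B}^*+O(1).$$
Dividing by $ts_{\mathsf B}$ and using (10) once more gives the other bound. ∎

This argument used only (7) and a bound of the form in Theorem 3.4(c). It therefore also completes the proof of Proposition 4.1.

*Proof of (b).* By Theorem 3.3(b), an optimal plan never selects $\mathsf A$ in $D$. By (9), it suffices to show that the final mass of $\mathsf A$ outside $D\cup\{0,C\}$ tends to zero.

Let $v=g_{\mathsf A}u+g_{\mathsf B}u(C)$. This is the profit from one loan to $\mathsf A$ matched by one loan to $\mathsf B$ at the top score. Let $V_n(\pi)$ be the optimal $\mathtt{DemParity}$ utility over $n$ epochs from the pair of distributions $\pi$. We write $V_n$ when $\pi$ is the initial pair. By Lemma 5.1, $V_n(\pi)$ is the maximum over $\beta\in[0,1]^n$ of a jointly continuous function, so it is continuous in $\pi$.

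One compliant plan selects everyone for $\lceil\sqrt T\rceil$ epochs, after which group $j$ has mass $s_j-o(1)$ at $C$. It then uses thresholds at a constant common rate, either $s_{\mathsf A}$ or $s_{\mathsf B}$. This shows
$$V_T\ge T\big(s_{\mathsf A}u(C)+(s_{\mathsf B}-s_{\mathsf A})\max\{v(0),0\}\big)-o(T). \tag{11}$$
Since $G(0)=u(0)$, the hypothesis gives $v(0)\ne0$.

**Case 1: $v(0)>0$.** Here $D$ is empty. Both groups receive the same total mass of loans, so
$$V_T\le\langle v,m_{\mathsf A}\rangle\le Ts_{\mathsf A}u(C)+v(0)\,m_{\mathsf A}(0)+\bar uK .$$
With (11), this gives $m_{\mathsf A}(0)\to\infty$.

The threshold plan with the same rates is also optimal. Since $u$ is strictly increasing, Lemma 5.1(a) and (3) show that it has the same $m_{\mathsf A}$. By (1), it has the same final distribution.

The threshold plan selects at score $0$ in at least $m_{\mathsf A}(0)$ epochs. In each of them it selects every member of $\mathsf A$ with a positive score. Anyone still interior at time $T$ has thus taken at least $m_{\mathsf A}(0)$ steps of the chain. By transience, the interior mass tends to zero.

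**Case 2: $v(0)<0$.** Here $0\in D$, so $m_{\mathsf A}(0)=0$. By (4) and (5), optimal plans at every horizon satisfy
$$\sum_{t<T}\beta_t\le s_{\mathsf A}T+K . \tag{12}$$
The utility from group $j$ is therefore at most $Tu(C)\min\{\pi_{j,T}(C),s_{\mathsf A}\}+O(1)$. Comparing with (11) gives $\liminf_T\pi_{j,T}(C)\ge s_{\mathsf A}$ for both groups.

Let $\nu=(\nu_{\mathsf A},\nu_{\mathsf B})$ be a limit point of the final pairs $\pi_T$. Then $\nu_j(C)\ge s_{\mathsf A}$ and $\langle h,\nu_j\rangle=s_j$. In particular, $\nu_{\mathsf A}$ is supported on $L\cup\{C\}$. We claim that
$$V_n(\nu)\le n\,s_{\mathsf A}u(C)\qquad\text{for every }n. \tag{13}$$

Take an optimal plan for $T+n$ epochs. By (12), its $n$ smallest rates sum to at most $n(s_{\mathsf A}+K/T)$. Set these rates to zero, use threshold plans in both groups, and delete the $n$ idle epochs. Lemma 5.1 gives
$$V_T\ge V_{T+n}-n(s_{\mathsf A}+K/T)\,u(C).$$
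Concatenating plans gives $V_{T+n}\ge V_T+V_n(\pi_T)$. Hence $V_n(\pi_T)\le n(s_{\mathsf A}+K/T)u(C)$, and continuity yields (13).

Suppose now that $\nu_{\mathsf A}(x)>0$ for some $x\in L\setminus D$. Then $g_{\mathsf A}G(x)+g_{\mathsf B}u(C)>0$, so some bounded stopping time $\sigma$ has
$$c:=\mathbb E_x\sum_{k<\sigma}v(X_k)>0 .$$
Starting from $\nu$, use the following compliant plan.

1. Reserve mass $s_{\mathsf A}$ at score $C$ in each group, and select it at every epoch. This earns $s_{\mathsf A}u(C)$ per epoch.
2. In each group, choose a uniform fraction $\theta$ of the unreserved individuals and select them for $k$ epochs. This costs at most $\theta k\bar u$. The integral of $h$ over the unreserved part of $\mathsf B$ is $s_{\mathsf B}-s_{\mathsf A}>0$. So we can fix $k$, independently of $\theta$, such that a positive unreserved mass of $\mathsf B$ is then at $C$.
3. Divide the untouched mass $(1-\theta)\nu_{\mathsf A}(x)$ at $x$ into finitely many batches, each no larger than that unreserved mass. Take the batches in turn and select their members until $\sigma$. Match each selection with an unreserved member of $\mathsf B$ at $C$. This earns $(1-\theta)\nu_{\mathsf A}(x)c$.

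For small $\theta$, the gain in step 3 exceeds the cost in step 2, contradicting (13). So every limit point $\nu_{\mathsf A}$ is supported on $D\cup\{C\}$, as required. ∎

## 7 Worked Examples

Both examples take $g_{\mathsf A}=0.18$, $u_+=1$ and $u_-=-10$, matching a group share and a loss ratio used by Liu et al. The score distributions are stylized. Group $\mathsf A$ has mass $0.2$ and group $\mathsf B$ has mass $0.8$ at a top score with $\rho=1$. Everyone else starts at a *low score* with $\rho=0.4$ and $u=-5.6$. Thus $Z_{\mathsf A,0}=0.52$ and $Z_{\mathsf B,0}=0.88$.

One calculation serves both examples. Suppose $\mathsf A$ still has its initial distribution, and an $\mathtt{EqOpt}$ policy selects some of its low scores. Lower both true positive rates by a small $\delta$, cancelling low-score loans in $\mathsf A$ and any loans in $\mathsf B$. This saves $0.18\cdot0.52\cdot14\,\delta>1.3\,\delta$ in $\mathsf A$. It loses at most $0.82\,\delta$ in $\mathsf B$, because $u\le\rho$. So a myopic $\mathtt{EqOpt}$ lender never changes the distribution of $\mathsf A$.

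**Example 7.1 (Four epochs suffice).** Take three scores with $\rho=(0,0.4,1)$. A borrower at the middle score falls to $0$ on default and otherwise stays. The other two scores are absorbing.

A compliant plan that never selects the middle score of $\mathsf A$ has true positive rate at most $5/13$. It earns at most
$$0.18\cdot0.2+0.82\cdot0.88\cdot\tfrac5{13}<0.314$$
per epoch.

Alternatively, select the top score in both groups, which gives $\mathrm{TPR}_{\mathsf B}=10/11$. If $\mathsf A$ has mass $y$ at the middle score, selecting $\frac{10}{11}(y-0.05)$ of it achieves parity. Then $y-0.05$ shrinks by a factor $5/11$ each epoch, so these loans total at most $1.25$. This plan earns at least $0.692\,T-1.26$, which exceeds $0.314\,T$ for $T\ge4$.

So for $T\ge4$, every optimal $\mathtt{EqOpt}$ plan selects the middle score of $\mathsf A$. The first time it does so is predatory: the cancellation above earns more, strictly helps $\mathsf A$, and cannot hurt $\mathsf B$. By Theorem 3.5(c), the base rate of $\mathsf A$ falls from $0.52$ to at most $0.22+O(1/t)$.

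In contrast, $0.18\cdot(-5.6)+0.82<0$. By Theorem 3.3(b), $\mathtt{MaxUtil}$ and $\mathtt{DemParity}$ leave $\mathsf A$ unchanged at every horizon.

**Example 7.2 (Credit scores without an exact trap).** Let $C$ be a large multiple of $20$, let $\rho(x)=x/C$, and let $T=C^2$. Repayment adds one point and default subtracts two, with clipping. This is the ratio of score changes used by Liu et al. The low score is $0.4C$.

While $X_t\le0.45C$, the process $(3/2)^{X_t}$ is a supermartingale. So the chain started at $0.4C$ ever exceeds $0.45C$ with probability $\varepsilon\le(2/3)^{C/20}$. It follows that
$$G_T(0.4C)\le-5.05+6.05\,T\varepsilon .$$
Since $0.18\cdot5.05>0.82$, Theorem 3.3(b) shows that $\mathtt{MaxUtil}$ and $\mathtt{DemParity}$ never select the low score of $\mathsf A$. This holds for both myopic and forward-looking lenders.

On $\{1,\dots,0.45C\}$ the drift is at most $-0.65$, so $K\le C+T\varepsilon$. Also $s_{\mathsf A}\le0.2+\varepsilon$ and $s_{\mathsf B}\ge0.8$. Theorem 3.4(c) and $Z_{\mathsf B,t}\le1$ give
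$$\frac1T\sum_{t<T}Z_{\mathsf A,t}\le\frac14+o(1)\qquad\text{as }C\to\infty .$$
The time-averaged mean score of $\mathsf A$ is therefore as follows.

| | $\mathtt{MaxUtil}$ | $\mathtt{DemParity}$ | $\mathtt{EqOpt}$ |
|---|---|---|---|
| Myopic lender | $0.52\,C$ | $0.52\,C$ | $0.52\,C$ |
| Forward-looking lender | $0.52\,C$ | $0.52\,C$ | at most $(0.25+o(1))\,C$ |

A one-step analysis, however often it is repeated, predicts no harm to $\mathsf A$ in this instance.

## 8 Conclusion and Open Questions

The impact of a fairness criterion depends on whether the regulated institution anticipates that impact. If a criterion excuses a disparity because the rejected are unqualified, the institution can profit from making them so. Among criteria on current confusion matrices, ruling out predation in every environment requires allowing everything that demographic parity allows. A regulator who also wants to take account of qualification can do so by measuring it before the institution acts.

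Two questions remain open. First, the converse in Theorem 3.1 ranges over all monotone dynamics, and more criteria may be predation-free if one restricts to the stationary lending model. Second, with turnover or recovering scores the institution must keep paying to hold a base rate down. It would be useful to know how fast recovery must be for this to stop being profitable.
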